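# Instrumental Variable Analysis of Time-to-Event Data without Linking Treatment to Follow-up: Identification and Optimal Rates under Treatment-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent doubly robust instrumental variable (IV) estimator for censored outcomes uses only two margins of the data: instrument with treatment, and instrument with follow-up. Yet its assumptions let censoring depend on treatment. We ask what these unlinked margins identify. With a binary instrument, they need not determine even the sign of the average treatment effect (ATE). With three instrument levels, a ratio of two determinants identifies the causal survival ratio under an observable curvature condition, which can hold only when there is unmeasured confounding. For regular laws we give necessary and sufficient conditions for identifying each effect. In particular, under treatment positivity, no number of instrument levels identifies a nonzero ATE. If censoring depends on the confounder instead of the treatment, the conclusions reverse: the ATE is identified and the ratio need not be. We estimate a $\beta$-smooth survival ratio at the minimax rate $n^{-\beta/(2\beta+1)}$, and obtain root-$n$ inference for its weighted averages with machine-learned nuisances.

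## 1. Introduction

A Wald ratio can be computed without observing treatment and outcome on the same subject. This fact underlies two-sample IV analysis (Angrist and Krueger, 1992) and much of Mendelian randomization. Li, Talisa and Chang (2025) propose a one-step estimator of the ATE for right-censored outcomes that keeps this feature. In their displayed formulas, the survival and censoring curves condition on the instrument and covariates, and treatment enters through a separate term. Their assumptions and simulations, however, allow censoring to depend on treatment. Censoring is then generally informative within each level of the instrument. What causal information, if any, do the two unlinked margins retain?

Earlier remedies for treatment-dependent censoring use linked records. Chan (2016) corrects a two-stage additive hazards estimator, and Lee, Kennedy and Mitra (2023) condition their hazards on treatment. Without the link, we face dependent censoring, which precludes identification in general (Tsiatis, 1975). Existing solutions restrict the copula (Crommen, Beyhum and Van Keilegom, 2024, 2025; Tedesco, 2026) or require proxies (Ying, 2024). With an unspecified copula, Lo and Wilke (2017) identify signs of covariate effects, and Shih, Lo and Wilke (2026) identify the relative effects of two covariates excluded from censoring. Both require a copula that does not vary with those covariates. In our problem the instrument changes the event distribution, the censoring distribution and their copula. To our knowledge, this identification problem has not been studied.

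Our results are of three kinds: (1) we identify the causal survival ratio in closed form from three instrument levels, with no copula model or proxy; (2) we determine, for every regular law, exactly when the ratio and the ATE are identified, and show how the answer changes when the confounder drives censoring; and (3) we construct a rate-optimal estimator and a covariate-adjusted one-step procedure, which includes a test of no effect that needs no treatment data.

Section 2 describes the data and estimands, Section 3 treats identification, and Section 4 treats estimation. Section 5 works through two examples, and Section 6 discusses implications and limits. All proofs appear in the Supplementary Materials below.

## 2. Setting and Notation

### 2.1 Unlinked time-to-event outcomes

Let $Z$ be an instrument with $K\ge2$ levels, $A\in\{0,1\}$ the treatment, $U$ the unmeasured confounders, $T$ the event time and $C$ the censoring time. Follow-up $(\tilde T,\Delta)=(T\wedge C,\mathbb 1(T\le C))$ is recorded on $[0,\tau]$. Baseline covariates $X$ are conditioned on and suppressed until Section 4.2.

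The *unlinked law* consists of the law of $(Z,A)$ and the law of $(Z,\tilde T,\Delta)$. Apart from the law of $Z$, it is described by three vectors in $\mathbb R^K$, with coordinates
$$
\pi_z=\Pr(A=1\mid z),\qquad y_z(t)=\Pr(\tilde T>t\mid z),\qquad c_z(t)\,dt=\Pr(\tilde T\in dt,\Delta=0\mid z).
$$
The subdensity of observed events is $-y'-c$. A quantity is *identified* if it has the same value under all laws that satisfy the assumptions and share the given unlinked law.

Write $\mathbf 1$ for the vector of ones and $\mathcal L=\operatorname{span}(\mathbf 1,\pi)$. For any three chosen levels, $[v_1,v_2,v_3]$ denotes the determinant formed from the corresponding coordinates of three vectors.

### 2.2 Causal estimands

Let $T^a$ be the potential event time and $S^a(t)=\Pr(T^a>t)$. We study the ATE on the cumulative incidence and the survival ratio,
$$
\Psi(t)=S^0(t)-S^1(t),\qquad \theta(t)=S^1(t)/S^0(t).
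$$
Since $\Psi=S^0(1-\theta)$, the ratio determines the sign of the ATE. Throughout, $T^0,T^1,C$ have absolutely continuous laws and $S^0(\tau),S^1(\tau)>0$.

## 3. Identification of Treatment Effects

Put $\pi(z,U)=\Pr(A=1\mid Z=z,U)$ and $S^a(t\mid U)=\Pr(T^a>t\mid U)$. Let $G_a(t)=\Pr(C>t\mid A=a)$ and $g_a=-G_a'$.

- **Assumption B1 (Consistency and exclusion).** $T=T^A$.
- **Assumption B2 (Relevance).** Every level of $Z$ has positive probability, and $\pi_z$ is not constant.
- **Assumption B3 (Independence and exchangeability).** $Z\perp U$, and $T^a\perp(Z,A)\mid U$ for $a=0,1$.
- **Assumption B4 (Treatment-dependent censoring).** $C\perp(Z,U,T^0,T^1)\mid A$, and $G_0(\tau),G_1(\tau)>0$.
- **Assumption B5 (Homogeneity).** One or both of the following hold almost surely:
  1. $\pi(z,U)-\pi_z$ does not depend on $z$.
  2. $S^0(t\mid U)-S^1(t\mid U)=\Psi(t)$ for all $t\le\tau$.

These are the assumptions of Li et al. (2025), extended to $K$ levels and imposed at all times, with slightly stronger independence conditions. B5 is their A7 and goes back to Wang and Tchetgen Tchetgen (2018). They also require $0<\pi_z<1$, which we treat as a special case.

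Define the unobserved vectors $q_0,q_1$ by $q_{az}(t)=\Pr(T>t,A=a\mid z)$. By B4,
$$
y=G_0q_0+G_1q_1,\qquad c=g_0q_0+g_1q_1. \tag{1}
$$
Let $W=G_0g_1-G_1g_0$. It is nonzero exactly when the censoring hazards of treated and untreated subjects differ.

### 3.1 The survival ratio

For three levels of the instrument, define the observable functions
$$
m_0(t)=[\pi,\,y(t),\,c(t)],\qquad m_1(t)=[\pi-\mathbf 1,\,y(t),\,c(t)].
$$

**Theorem 1.** *Under B1–B5, almost everywhere on $[0,\tau]$,*
$$
m_a=S^a\,W\,[\pi,\mathbf 1,q_1]\quad(a=0,1),\qquad [\pi,\mathbf 1,y]=(G_1-G_0)[\pi,\mathbf 1,q_1]. \tag{2}
$$
*Hence $\theta$ is identified on the support of $|m_0(t)|\,dt$, and almost everywhere on $\{m_0\ne0\}$,*
$$
\theta(t)=\frac{[\pi-\mathbf 1,\;y(t),\;c(t)]}{[\pi,\;y(t),\;c(t)]}. \tag{3}
$$

The formula has a geometric explanation. When $W\neq0$, (1) places the uncensored survival vector $q_0+q_1$ in the plane spanned by $y$ and $c$. The IV assumptions place it in $\mathcal L$. If the planes differ, their intersection determines its direction, and therefore $\theta$.

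By (2), identification is driven by a failure of the points $(\pi_z,y_z(t))$ to lie on a line. This requires confounding, because
$$
q_{1z}(t)=\pi_zS^1(t)+\operatorname{cov}\{\pi(z,U),S^1(t\mid U)\}.
$$

Under B5(2), the proof of (3) uses B4 only through (1). Formula (3) therefore remains valid if $C\perp(T,Z)\mid V$ for *any* hidden binary variable $V$, such as a side effect influenced by both $A$ and $U$.

### 3.2 Necessary and sufficient conditions

Two observable features govern identification.

- Call $a\in\{0,1\}$ an *anchor* if $\pi_z=a$ for some $z$. Let $\alpha\in\{0,1,2\}$ be the number of anchors.
- Call the law *flat* at $t$ if $y(u)\in\mathcal L$ for all $u$ near $t$, and *curved* otherwise. Set $\kappa=0$ or $\kappa=1$ accordingly. A binary instrument always gives a flat law.

For a converse to Theorem 1 we must exclude the boundary of the model. Merge all times beyond $\tau$ into a point $\partial$, and let $\mu$ be Lebesgue measure on $[0,\tau]$ plus a unit mass at $\partial$. Let $f^a$ be the $\mu$-density of $T^a$, and $p_{az}$ the subdensity of $(T,A=a)$ given $z$. Let $\underline z$ and $\bar z$ minimize and maximize $\pi_z$, and put $\delta=\pi_{\bar z}-\pi_{\underline z}$. Then B5(1) and B5(2) imply, respectively,
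$$
0\le p_{1\underline z}\le(1-\delta)f^1,\qquad 0\le p_{0\bar z}\le(1-\delta)f^0, \tag{4}
$$
$$
p_{1z}\ge\pi_z(f^1-f^0)^+,\qquad p_{0z}\ge(1-\pi_z)(f^0-f^1)^+. \tag{5}
$$

A law satisfying B1–B5 is *regular* if it meets three conditions.

- **Condition C1.** On $[0,\tau]$, each $G_a$ is twice continuously differentiable, $g_a>0$, and $W\ne0$.
- **Condition C2.** On $[0,\tau]$, $q_0$ and $q_1$ are continuously differentiable and linearly independent at each time. The latter says that the instrument remains relevant among survivors.
- **Condition C3.** Either (*type 1*) B5(1) holds, $\alpha=0$, and (4) is strict everywhere; or (*type 2*) B5(2) holds, and (5) is strict everywhere for each cell $(a,z)$ of positive probability.

**Theorem 2.** *Fix a regular law and $t\in(0,\tau)$. The identified set of $(S^0(t),S^1(t))$ lies in the set below and contains a relative neighborhood of the true value in that set.*

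| | Flat ($\kappa=0$) | Curved ($\kappa=1$) |
|---|---|---|
| No anchor | the whole plane | the line through the origin with slope $\theta(t)$ |
| One anchor $a$ | the line on which $S^a(t)$ is fixed | a single point |
| Two anchors | a single point | a single point |

*Consequently, $\theta(t)$ is identified if and only if $\kappa=1$ or $\alpha=2$. A nonzero $\Psi(t)$ is identified if and only if $\alpha+\kappa\ge2$.*

Treatment positivity means $\alpha=0$. At a regular law with positivity, a nonzero ATE therefore cannot be recovered from the two margins, however many levels the instrument has.

### 3.3 Censoring driven by the confounder

Which effect is identified depends on what drives the censoring.

**Theorem 3.** *Assume B1–B3 and B5(2), and replace B4 by $C\perp(Z,A,T^0,T^1)\mid U$. Suppose that two levels satisfy $\pi(2,U)\ge\pi(1,U)$ almost surely and $\Pr\{\pi(2,U)>\pi(1,U),\,C>\tau\}>0$. If $y_1\ne y_2$ almost everywhere on $[0,t]$, then*
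$$
\Psi(t)=\frac{y_1(t)-y_2(t)}{\pi_2-\pi_1}\,
\exp\left\{\int_0^t\frac{c_1(u)-c_2(u)}{y_1(u)-y_2(u)}\,du\right\}. \tag{6}
$$
*Under these assumptions, $\theta(t)$ need not be identified, even from linked data.*

Product-limit formulas based on differences of risk sets appear in Frangakis and Rubin (1999), where censoring is ignorable given compliance type. Here the dependence of censoring on $U$ is unrestricted.

## 4. Proposed Estimators

Take $K=3$, and suppose that treatment and follow-up are recorded in two independent samples from the same population.

### 4.1 A local polynomial estimator and its optimal rate

Let each sample contain $n$ subjects per level. Let $\hat\pi$ and $\hat y$ be the sample proportions, and let $\hat N_z(u)$ be the proportion at level $z$ observed to be censored by time $u$. The signed measure
$$
\hat M_a(du)=[\hat\pi-a\mathbf 1,\;\hat y(u),\;\hat N(du)]
$$
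estimates $m_a(u)\,du$. Since $m_1=\theta m_0$, we can fit $\theta$ by local polynomials (Fan and Gijbels, 1996) without smoothing the censoring densities.

Fix $t\in(0,\tau)$ and $\beta\ge1$. Put $\ell=\lceil\beta\rceil-1$, $h=n^{-1/(2\beta+1)}$, $I=[t-h,t+h]$ and $r(u)=\big(((u-t)/h)^j\big)_{j=0}^{\ell}$. Define
$$
\hat B=\frac1h\int_I rr^\top\,d\hat M_0,\qquad \hat v=\frac1h\int_I r\,d\hat M_1 .
$$

For constants $L,\eta>0$, let $\mathcal P$ contain the laws satisfying B1–B5 for which, on $[t-\eta,t+\eta]\subset[0,\tau]$:

- $c_z\le L$ and $y_z\ge\eta$ for each $z$;
- $m_0\ge\eta$ throughout, or $m_0\le-\eta$ throughout;
- the $\beta$-Hölder norm of $\theta$, including its supremum norm, is at most $L$.

Our estimator $\hat\theta(t)$ is the first coordinate of $\hat B^{-1}\hat v$, truncated to $[0,L]$. It is zero if $\hat B$ is singular.

**Theorem 4.** *(a) We have $\sup_{\mathcal P}E\{\hat\theta(t)-\theta(t)\}^2=O(n^{-2\beta/(2\beta+1)})$.*

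*(b) Suppose that some regular law, with infinitely differentiable $G_a,q_a$ and $\max_z\pi_z<1$, satisfies the inequalities defining $\mathcal P$ strictly. Then the minimax mean squared errors for $\theta(t)$ and $\Psi(t)$ over $\mathcal P$ are at least a positive constant times $n^{-2\beta/(2\beta+1)}$. This remains true if $G_0,G_1,\pi$ and $S^0$ are known to equal those of that law.*

*(c) On the subclass with $\pi_1=0$, let $\hat S^0$ be the Kaplan–Meier estimator at level 1. Then $\hat S^0(t)\{1-\hat\theta(t)\}$ estimates $\Psi(t)$ at the rate in (a).*

With linked records, Kaplan–Meier estimation within cells of $(Z,A)$ gives the rate $n^{-1/2}$. Losing the link reduces this to $n^{-1/3}$ for a Lipschitz ratio, even when both censoring distributions are known.

### 4.2 A one-step estimator with covariates

Now let B1–B5 hold given $X$. The samples consist of $n$ independent copies of $(X,Z,A)$ and $n$ of $(X,Z,\tilde T,\Delta)$, with empirical means $\mathbb P_n^A$ and $\mathbb P_n^T$. All nuisances condition on $X$, including $\gamma_z=\Pr(Z=z\mid X)$. For a fixed bounded weight $w(t,X)$, set
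$$
\Gamma_a=E\int_0^\tau w(t,X)\,m_a(t\mid X)\,dt .
$$
By Theorem 1, if $wm_0\ge0$ and $\Gamma_0>0$, then $\Gamma_1/\Gamma_0$ is a convex average of the conditional survival ratios.

Let $\mathbf e_z$ be the $z$th unit vector, $\pi^{(a)}=\pi-a\mathbf 1$, and $N^c(t)=\mathbb 1(\tilde T\le t,\Delta=0)$. With all integrals over $[0,\tau]$, define
$$
\varphi^A=\frac{A-\pi_Z}{\gamma_Z}\int w\,[\mathbf e_Z,y,c]\,dt,
$$
$$
\begin{aligned}
\varphi_a^T={}&\int w\,[\pi^{(a)},y,c]\,dt
+\frac1{\gamma_Z}\int w\,[\pi^{(a)},\mathbf e_Z,c]\,\{\mathbb 1(\tilde T>t)-y_Z\}\,dt\\
&+\frac1{\gamma_Z}\int w\,[\pi^{(a)},y,\mathbf e_Z]\,\{N^c(dt)-c_Z\,dt\}.
\end{aligned}
$$
We fit $(\gamma,\pi,y,c)$ on independent data, as in Chernozhukov et al. (2018), and set $\hat\Gamma_a=\mathbb P_n^A\hat\varphi^A+\mathbb P_n^T\hat\varphi_a^T$. Let $\epsilon_1,\dots,\epsilon_4$ be the errors of the four fits in $L_2(dt\times P_X)$.

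**Theorem 5.** *Suppose that the true and fitted nuisances are uniformly bounded, and that $\gamma,\hat\gamma$ are uniformly bounded away from zero. Then*
$$
\hat\Gamma_a-\Gamma_a=\mathbb P_n^A\varphi^A+\mathbb P_n^T(\varphi_a^T-\Gamma_a)
+O_p\Big(\sum_{j<k}\epsilon_j\epsilon_k+n^{-1/2}\sum_j\epsilon_j\Big).
$$
*If every $\epsilon_j=o_p(n^{-1/4})$, then $(\hat\Gamma_0,\hat\Gamma_1)$ is root-$n$ asymptotically normal. So is $\hat\Gamma_1/\hat\Gamma_0$ when $\Gamma_0\ne0$.*

If treatment has no effect given $(X,U)$, then B5(2) holds automatically and $\Gamma_0=\Gamma_1$. Both $A$ and $\hat\pi$ cancel from $\hat\Gamma_0-\hat\Gamma_1$. Whenever its limiting variance is positive, this difference gives a test of no effect that uses no treatment data. The integrand of $\Gamma_0-\Gamma_1$ is $w$ times
$$
[\mathbf 1,y,c]=(y_1c_2-y_2c_1)+(y_2c_3-y_3c_2)+(y_3c_1-y_1c_3),
$$
which sums three Gehan (1965) comparisons of the *censoring* times around a cycle.

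## 5. Worked Examples

### 5.1 Example 1: A binary instrument

Let $Z,U\in\{0,1\}$ be independent fair coins, $\pi(z,U)=(z+U)/2$, and $\tau=2$. Treated subjects are uncensored through $\tau$. An untreated subject is censored uniformly on $(0,1)$ with probability $4/5$, and is otherwise uncensored through $\tau$.

Fix $|\psi|<1/5$. Given $U$, the time $T^a$ is uniform on $(1,2)$ with probability
$$
\tfrac12+\psi\left\{a-\tfrac52(1-U)\right\},
$$
and otherwise exceeds 2.

**Proposition 1.** *These laws satisfy B1–B4, both parts of B5, and treatment positivity. They have $\Psi(2)=\psi$, but their unlinked law does not depend on $\psi$. The one-step estimator displayed by Li et al. (2025), evaluated at the true nuisance functions, converges to zero for every $\psi$.*

Their Theorems 2 and 3 therefore need a further condition, such as $T\perp C\mid(Z,X)$. No other function of the two margins can repair the estimator.

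### 5.2 Example 2: Logistic treatment assignment

Let $U$ be a fair coin and $\operatorname{logit}\pi(z,U)=b_z+bU$, with $b\ne0$ and three distinct $b_z\in[-\infty,\infty)$. The points $(\pi(z,0),\pi(z,1))$ lie on a strictly convex or strictly concave curve, so they are not collinear. If $S^1(t\mid0)\ne S^1(t\mid1)$, the points $(\pi_z,q_{1z}(t))$ are an invertible linear image of them. Thus $[\pi,\mathbf 1,q_1(t)]\ne0$ for *any* three levels.

Now let $T^a$ be exponential with rate $1+U$, and $C$ exponential with rate $1+A$. Then $W(t)=e^{-3t}$, and the law is regular and curved at every $t>0$. It meets the hypothesis of Theorem 4(b) for large $L$ and small $\eta$. Taking $b_1=-\infty$ gives $\pi_1=0$, so the rate in Theorem 4(c) is also optimal.

## 6. Discussion

Under treatment-dependent censoring, unlinked data can identify a relative effect while leaving the absolute effect unknown. This happens although the homogeneity assumption concerns the absolute scale.

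The septic shock study of Li et al. (2025) has linked records, so the bias can be avoided by conditioning the hazards on treatment, as Lee et al. (2023) do. We have not reanalyzed those data and make no claim about their clinical conclusion. When records cannot be linked, physician preference should not be dichotomized, because doing so removes all curvature. At a regular curved law, three preference groups identify the survival ratio. They also identify the ATE if one group never prescribes.

Several limits remain. Theorem 2 gives the local shape of the identified sets, not their endpoints, and it does not cover irregular laws. The pointwise rate is established only within strata of discrete covariates. The determinant $m_0$ can be small, which creates a problem analogous to weak instruments, and we have not studied finite-sample performance.

## Supplementary Materials

Write $s=q_0+q_1$. The symbol $\lesssim$ hides constants that do not depend on $n$.

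### S1. Proof of Theorem 1

By B1 and B3,
$$
q_{1z}(t)=E\{\pi(z,U)S^1(t\mid U)\},\qquad q_{0z}(t)=E[\{1-\pi(z,U)\}S^0(t\mid U)].
$$
Under B5(1), it follows that
$$
q_1-S^1\pi\ \text{ and }\ q_0+S^0\pi\ \text{ are multiples of }\mathbf 1. \tag{7}
$$
Thus $q_0,q_1,y,c\in\mathcal L$, and every determinant in (2) vanishes.

Under B5(2), adding the two expectations gives
$$
s=S^0(\mathbf 1-\pi)+S^1\pi. \tag{8}
$$
For any vector $v$, (1) yields $[v,y,c]=W[v,q_0,q_1]=W[v,s,q_1]$. Substituting (8) with $v=\pi$ and $v=\pi-\mathbf 1$ proves the first part of (2). The second follows from $y=G_0s+(G_1-G_0)q_1$ and $s\in\mathcal L$.

Every compatible law therefore has a continuous ratio $\theta$ satisfying $m_1=\theta m_0$ almost everywhere. Any two such ratios agree on the support of $|m_0|\,dt$. ∎

### S2. A realization lemma

Inequality (4) holds under B5(1) because $\pi(\underline z,U)\le1-\delta$ and $1-\pi(\bar z,U)\le1-\delta$. Under B5(2), the conditional laws of $T^1$ and $T^0$ given $U$ differ by $(f^1-f^0)\,d\mu$. They therefore dominate its positive and negative parts, respectively, which gives (5).

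We need a converse, in the spirit of the constructions of Kitagawa (2015).

**Lemma 1.** *Fix the law of $Z$ and a vector $\pi$ satisfying B2. Let $f^0,f^1,p_{0z},p_{1z}$ have $\mu$-integrals $1,1,1-\pi_z,\pi_z$, respectively. Suppose that either*

*(a) $\delta<1$, (4) holds, $p_{1z}=p_{1\underline z}+(\pi_z-\pi_{\underline z})f^1$, and $p_{0z}=p_{0\bar z}+(\pi_{\bar z}-\pi_z)f^0$; or*

*(b) $p_{0z}+p_{1z}=(1-\pi_z)f^0+\pi_zf^1$, and (5) holds, strictly in at least one cell.*

*Then these functions are the densities and subdensities of a law satisfying B1–B3 and, respectively, B5(1) or B5(2).*

*Proof.* In both constructions, take $U\perp Z$ and draw the potential times independently of $(Z,A)$ given $U$. The value $\partial$ is replaced by an independent continuous time beyond $\tau$.

(a) Let $U$ be binary with $\Pr(U=1)=\pi_{\underline z}/(1-\delta)$, and set
$$
\pi(z,U)=\pi_z-\pi_{\underline z}+(1-\delta)U.
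$$
Give $(T^1,U=1)$ the subdensity $p_{1\underline z}/(1-\delta)$, and assign the remainder of $f^1$ to $U=0$. Give $(T^0,U=0)$ the subdensity $p_{0\bar z}/(1-\delta)$, and assign the remainder of $f^0$ to $U=1$. These subdensities are nonnegative by (4) and have the required masses.

The subdensity of $(T,A=1)$ given $z$ is then $(\pi_z-\pi_{\underline z})f^1+p_{1\underline z}=p_{1z}$. That of $(T,A=0)$ is $(\pi_{\bar z}-\pi_z)f^0+p_{0\bar z}=p_{0z}$.

(b) Put $d=f^1-f^0$ and $b=\int d^+\,d\mu=\int d^-\,d\mu$. The functions
$$
\bar p_{1z}=p_{1z}-\pi_zd^+,\qquad \bar p_{0z}=p_{0z}-(1-\pi_z)d^-
$$
are nonnegative and sum to $f^0\wedge f^1$. This sum has mass $1-b$, which is positive by strictness. Let $U$ have density $(f^0\wedge f^1)/(1-b)$, and set
$$
\pi(z,U)=\frac{\bar p_{1z}(U)}{(f^0\wedge f^1)(U)}.
$$
Its mean is $\pi_z$.

Given $U$, let $T^1$ have mass $1-b$ at $U$ plus the measure $d^+d\mu$. Define $T^0$ in the same way with $d^-$. Then B5(2) holds and $T^a$ has density $f^a$. The subdensities given $z$ are $\bar p_{1z}+\pi_zd^+=p_{1z}$ and $\bar p_{0z}+(1-\pi_z)d^-=p_{0z}$. ∎

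### S3. Proof of Theorem 2

*Step 1: containment.* If $\pi_z=a\in\{0,1\}$, then $y_z=G_aS^a$ and $c_z=g_aS^a$. Hence
$$
S^a(t)=y_z(t)\exp\int_0^t (c_z/y_z)\,du
$$
is identified.

If $y(u)\notin\mathcal L$, then $[\pi,\mathbf 1,y]\ne0$ near $u$ for some three levels. By (2) and C1, $m_0\ne0$ near $u$, so $\theta(u)$ is identified. When $\kappa=1$, the time $t$ is a limit of such $u$, and continuity identifies $\theta(t)$. This proves all the containments and the three single-point cases.

*Step 2: observationally equivalent laws.* Let $\mathbf Q$ be the $2\times K$ matrix with rows $q_0,q_1$, and let
$$
\mathbf G=\begin{pmatrix}G_0&G_1\\ g_0&g_1\end{pmatrix}.
$$
The rows of $\mathbf{GQ}$ are $y$ and $c$, and $\det\mathbf G=W$. By C1, $G_1/G_0$ is strictly monotone, so $G_1\ne G_0$ on $(0,\tau]$.

Choose an open interval $J\ni t$ with closure in $(0,\tau)$. If $\kappa=0$, choose it so that $y\in\mathcal L$ on $J$. In that case $q_0,q_1\in\mathcal L$ on $J$, since $s\in\mathcal L$ and $y=G_0s+(G_1-G_0)q_1$.

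Let $\chi$ be smooth, supported in $J$, and equal to one near $t$. For small constants $\xi_a,\zeta_a$, define
$$
\tilde G_a(u)=G_a(u)+\{\xi_a+\zeta_a(u-t)\}\chi(u),\qquad
\mathbf R=\tilde{\mathbf G}^{-1}\mathbf G,\qquad \tilde{\mathbf Q}=\mathbf R\mathbf Q .
$$
By C1 and C2, the $\tilde G_a$ are survival functions, and $\tilde{\mathbf Q}\to\mathbf Q$ in $C^1$ as the constants tend to zero. Also $\tilde{\mathbf Q}=\mathbf Q$ outside $J$. As the four constants vary, $\mathbf R(t)$ covers a neighborhood of the identity.

Suppose that $\tilde{\mathbf Q}$ has the form (7) for a type 1 law, or (8) for a type 2 law, and that empty cells remain empty. That form defines functions $\tilde S^a$, which are $C^1$-close to $S^a$ and agree with them outside $J$. The associated densities have unchanged total masses. By compactness, they retain the strict inequalities in C3.

Lemma 1 therefore realizes them. Drawing $C$ from $\tilde G_A$, independently of everything else given $A$, yields a law satisfying B1–B5. It has the original unlinked law, because $\pi$ is unchanged and $\tilde{\mathbf G}\tilde{\mathbf Q}=\mathbf{GQ}$. It remains to check the supposition in each case and to find the range of $(\tilde S^0(t),\tilde S^1(t))$.

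*Step 3: flat, no anchor.* There are no empty cells, and the rows of $\tilde{\mathbf Q}$ lie in $\mathcal L$ on $J$. The required form therefore holds for all small constants. For type 1, taking coefficients of $\pi$ gives
$$
(-\tilde S^0,\tilde S^1)^\top=\mathbf R\,(-S^0,S^1)^\top .
$$
For type 2, $\tilde s=(1,1)\mathbf R\mathbf Q$, and the rows of $\mathbf Q(t)$ form a basis of $\mathcal L$ by C2. In either case, $(\tilde S^0(t),\tilde S^1(t))$ covers a neighborhood of the true pair.

*Step 4: flat, one anchor.* The law is of type 2. By symmetry, let the anchor be $0$. Keep $G_0$ fixed. Then $\mathbf R$ has first column $(1,0)^\top$, so the columns of $\mathbf Q$ with $\pi_z=0$ are unchanged. The second column of $\mathbf R(t)$ is free near $(0,1)^\top$.

Thus $\tilde s\in\mathcal L$, and $\tilde s(t)=s(t)+xq_1(t)$, where $x$ ranges over a neighborhood of zero. The vector $q_1(t)\in\mathcal L$ is nonzero and vanishes at the anchor, so it is a nonzero multiple of $\pi$. By (8), $\tilde S^1(t)$ covers a neighborhood of $S^1(t)$.

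*Step 5: curved, no anchor.* The law is of type 2, since type 1 laws are flat. Take $\xi_0=\xi_1=0$ and $\zeta_0=\zeta_1=\zeta$. By (1),
$$
Ws=(g_1-g_0)\,y-(G_1-G_0)\,c .
$$
The right side is unchanged by this perturbation. Hence $\tilde s=(W/\tilde W)s\in\mathcal L$ and $\tilde S^a=(W/\tilde W)S^a$. Finally,
$$
\tilde W(t)=W(t)+\zeta\{G_1(t)-G_0(t)\},
$$
so the common factor covers a neighborhood of one.

The last two assertions of the theorem follow by reading $\theta(t)$ and $\Psi(t)$ from the table. ∎

### S4. Proof of Theorem 3

The assumptions give $(U,C)\perp Z$ and, almost surely for all $u\le\tau$,
$$
\Pr(T>u\mid Z=z,U,C)=S^0(u\mid U)-\pi(z,U)\Psi(u). \tag{9}
$$
Put $H(u)=E[\{\pi(2,U)-\pi(1,U)\}\mathbb 1(C>u)]$. This function is positive and absolutely continuous on $[0,\tau]$, and $H(0)=\pi_2-\pi_1$.

Multiply (9) by $\mathbb 1(C>u)$, take expectations, and subtract the two levels. This gives $y_1-y_2=\Psi H$. Evaluating (9) at $u=C$ similarly gives
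$$
\int_0^t(c_1-c_2)\,du=-\int_0^t\Psi\,dH .
$$
Thus $(c_1-c_2)/(y_1-y_2)=-H'/H$ almost everywhere on $[0,t]$. Integrating and substituting into $\Psi=(y_1-y_2)/H$ proves (6).

For the last assertion, let $U=(T^*,C)$ consist of independent unit exponentials, independent of $(Z,A)$. According to an independent fair coin, either set $T^0=T^1=T^*$, or draw each $T^a$ independently from the exponential law with rate $1+a$. The assumptions hold, with $\Psi(u)=(e^{-u}-e^{-2u})/2$.

Now replace $T^*$ by $T^*+\tau$ on $\{C<T^*\}$. No observed record changes, and the assumptions still hold. Both $S^0(t)$ and $S^1(t)$ increase by the same positive amount. Since they are unequal, their ratio changes. ∎

### S5. Proof of Theorem 4

*(a)* Take $n$ large enough that $h\le\eta$. Define $B$ and $v$ by replacing $\hat M_a(du)$ with $m_a(u)\,du$. Since $m_0$ has one sign and $|m_0|\ge\eta$, we have $\|B^{-1}\|\lesssim1$.

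Taylor's theorem gives $\theta(u)=r(u)^\top\vartheta+O(h^\beta)$ on $I$, where $\vartheta$ is bounded and has first coordinate $\theta(t)$. Since $m_1=\theta m_0$ and $|m_0|\le6L$, we get $v=B\vartheta+O(h^\beta)$.

Each entry of $\hat B-B$ and $\hat v-v$ is a sum of six terms of the form
$$
\frac1h\int_I b(u)\{\hat k(u)\hat N_z(du)-k(u)c_z(u)\,du\}.
$$
Here $b$ is deterministic with $|b|\le1$, $k=(\pi_i-a)y_j$, and $\hat k$ is its empirical version. Write $N_z(du)=c_z(u)\,du$. The absolute value of such a term is at most
$$
2L\|\hat k-k\|_\infty+\frac2h\,|(\hat N_z-N_z)(I)|+\frac1h\left|\int_I bk\,d(\hat N_z-N_z)\right|.
$$
The first summand has second moment $O(1/n)$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The other two have second moments $O(1/(nh))$, because $N_z(I)\le2Lh$. Hence
$$
E\|\hat B-B\|^2+E\|\hat v-v\|^2\lesssim 1/(nh).
$$

On the event $\|\hat B-B\|\le1/(2\|B^{-1}\|)$,
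$$
\|\hat B^{-1}\hat v-\vartheta\|\lesssim\|\hat v-v\|+\|\hat B-B\|+h^\beta .
$$
The complement has probability $O(1/(nh))$, and the squared error there is at most $L^2$. The risk is therefore $O(h^{2\beta}+1/(nh))$, uniformly over $\mathcal P$.

*(b)* Start from the given law, which is of type 2 because $m_0\ne0$. Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Put $\phi(u)=\varepsilon h^\beta\chi((u-t)/h)$. Keep $G_0,G_1$ fixed and define
$$
\tilde q_0=q_0-G_1\phi\,\pi,\qquad \tilde q_1=q_1+G_0\phi\,\pi .
$$
Then (8) holds for the perturbed vectors, and
$$
\tilde y=y,\qquad \tilde c=c+W\phi\,\pi,\qquad \tilde S^0=S^0,\qquad \tilde S^1=S^1+(G_0-G_1)\phi .
$$
Empty cells remain empty because $\max_z\pi_z<1$. Since $\beta\ge1$, the perturbations are $O(\varepsilon)$ in $C^1$. Lemma 1(b) therefore realizes them for a small fixed $\varepsilon$.

Moreover, $\tilde m_0=m_0$, and $\tilde\theta-\theta$ has $\beta$-Hölder norm $O(\varepsilon)$. For small $\varepsilon$ and large $n$, the new law thus belongs to $\mathcal P$.

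The law of the treatment sample is unchanged. In the follow-up sample, the censoring and event subdensities change by $\pm W\phi\pi_z$. Both original subdensities are bounded away from zero by regularity. The chi-squared divergence per observation is therefore $O(\int\phi^2)=O(1/n)$, and the Kullback–Leibler divergence of the full data is bounded.

The two values of $\theta(t)$ differ by a nonzero constant times $h^\beta$, as do those of $\Psi(t)$. For two laws with bounded Kullback–Leibler divergence, every estimator has maximal mean squared error at least a constant times the squared separation (Tsybakov, 2009, Theorem 2.2). This proves (b).

*(c)* Bitouzé, Laurent and Massart (1999) show that, under independent censoring and for an absolute constant $C_0$,
$$
\Pr\{\sqrt n\,\|G_0(\hat S^0-S^0)\|_\infty>x\}\le2.5\,e^{-2x^2+C_0x}.
$$
This applies at level 1, where $G_0(t)\ge y_1(t)\ge\eta$. Hence $E\{\hat S^0(t)-S^0(t)\}^2\lesssim1/n$. Part (a) and the boundedness of $\hat\theta$ complete the proof. ∎

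### S6. Proof of Theorem 5

Condition on the fitted nuisances. Write $d_\pi=\pi-\hat\pi$, $d_y=y-\hat y$, $d_c=c-\hat c$, and $\mathbf D=\operatorname{diag}(\gamma_z/\hat\gamma_z)$. Taking expectations given $(X,Z)$, and then given $X$, shows that the mean of $\hat\Gamma_a$ is
$$
E\int w\Big\{[\hat\pi^{(a)},\hat y,\hat c]+[\mathbf Dd_\pi,\hat y,\hat c]+[\hat\pi^{(a)},\mathbf Dd_y,\hat c]+[\hat\pi^{(a)},\hat y,\mathbf Dd_c]\Big\}\,dt .
$$
Compare this with the multilinear expansion of
$$
m_a=[\hat\pi^{(a)}+d_\pi,\;\hat y+d_y,\;\hat c+d_c].
$$
Every term in the difference contains at least two distinct factors among $\mathbf D-\mathrm{Id}$, $d_\pi$, $d_y$ and $d_c$. By boundedness and the Cauchy–Schwarz inequality, the bias is $O(\sum_{j<k}\epsilon_j\epsilon_k)$.

The integrands defining $\varphi^A$ and $\varphi_a^T$ are Lipschitz in the nuisance values. Since $N^c$ jumps at most once, every bounded function $b(t,X,Z)$ satisfies
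$$
E\Big(\int b\,dN^c\Big)^2=E\int b^2c_Z\,dt.
$$
It follows that $\|\hat\varphi^A-\varphi^A\|_2+\|\hat\varphi_a^T-\varphi_a^T\|_2\lesssim\sum_j\epsilon_j$. By Chebyshev's inequality, the centered empirical means of these differences are $O_p(n^{-1/2}\sum_j\epsilon_j)$.

Since $E\varphi^A=0$ and $E\varphi_a^T=\Gamma_a$, the expansion follows. The central limit theorem for the two independent samples and the delta method give the remaining claims. ∎

### S7. Proof of Proposition 1

The assumptions and the identity $\Psi(2)=\psi$ hold by construction, with $\pi=(1/4,3/4)$. All censoring within $[0,2]$ precedes all events, so its observed law does not involve $\psi$. Observed events are uniform on $(1,2)$, and their probability given $z$ is
$$
\tfrac12\Pr(C>2\mid z)+\tfrac\psi2\left[-\tfrac32\pi(z,0)-\tfrac12\{1-\pi(z,0)\}+\pi(z,1)\right].
$$
The bracket equals $\pi(z,1)-\pi(z,0)-\tfrac12=0$. The unlinked law is therefore free of $\psi$.

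Write $F_z=\Pr(T\le2\mid z)$, so that $F_1-F_0=\psi/2$. The event hazard is zero on $(0,1)$, and the censoring curve is constant on $[1,2]$. At the true nuisances, the martingale term in Theorem 2 of Li et al. (2025) thus reduces to
$$
D^R=\frac{2Z-1}{1/2}\,\frac{\mathbb 1(C>2)}{\Pr(C>2\mid Z)}\,\{\mathbb 1(T\le2)-F_Z\}.
$$
Its mean is $(\tfrac12-F_1)-(\tfrac12-F_0)=-\psi/2$. Their treatment correction has mean zero, their plug-in term is $\psi$, and their denominator is $1/2$. By the law of large numbers, the estimator converges to $\psi+(-\psi/2)/(1/2)=0$. ∎
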